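# Channel Capacity Is The Threshold For The Emergence Of Compositional Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A language is compositional when each part of a message describes one part of the meaning. Channel noise is known to favor such languages if the receiver inverts the sender, but noise also rewards error-correcting codes. In this paper, we determine which outcome prevails when unrestricted agents are trained on $N$ random objects with many features. The threshold is the Shannon capacity of a message. If $\log N$ exceeds it and messages have no spare room, every minimizer of the training loss is *exactly* compositional and extends to every unseen object. An exponentially small fraction of all objects suffices for this. With spare room, minimizers generalize but are not compositional. If $\log N$ is below capacity, they memorize.

## 1 Introduction

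In a signaling game, a sender describes an object and a receiver tries to recover its features. The agents are usually trained on some of the feature combinations, in the hope that they will invent a compositional language and apply it to the rest. Experiments show that they may do so, that they may memorize the training set, and that they may generalize through an entangled code (Kottur et al., 2017; Resnick et al., 2020; Chaabouni et al., 2020).

Kuciński et al. (2021) identified a mechanism that selects the first outcome: over a noisy channel, a loss that counts wrong features is minimized by compositional languages. In their theorem the sender is a bijection on all objects and the receiver is its inverse. This excludes error correction, and it leaves the receiver nothing to learn. They note that in general noise might produce error-correcting protocols, and they pose the general conditions for compositionality as an open problem.

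In this paper, we find these conditions for large games with uniform features and symmetric noise. Both agents are arbitrary functions, the alphabet size and the number of symbols per feature are arbitrary, and the loss is the per-feature cross-entropy used in experiments. Outside a lower-order window, compositionality emerges if and only if two conditions hold. Messages must have no spare room, and there must be more training objects than the channel can distinguish reliably.

The main difficulty is exactness. The sender chooses a message separately for each training object, so it could exploit accidents of the sample through a few irregular forms. We show that above capacity no set of irregular forms is profitable, whatever its size. The proof combines a stability inequality for compositional languages with a compression bound for receivers, each proportional to the size of the deviation.

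## 2 Related work

Nowak and Krakauer (1999) proposed that errors in perception drive the evolution of linguistic structure, and Plotkin and Nowak (2000) connected word formation with the coding theorem of Shannon (1948). Nowak et al. (2000) compared syntactic and non-syntactic strategies and found that syntax wins when there are enough events to describe. These models compare prescribed kinds of language, whereas we optimize over all of them. Chaabouni et al. (2020) observed that neural agents generalize once the input space is large, often without compositionality. Rita et al. (2022) studied overfitting through a decomposition of the loss. The closest result to ours is Theorem 2 of Kuciński et al. (2021), described above.

In information theory, compositional languages correspond to uncoded transmission. Gastpar et al. (2003) characterized when it attains Shannon's limit, and our condition on spare room is an instance of their matching principle. Kostina and Verdú (2013) and Kochman et al. (2019) treat finite lengths. In these works the source distribution is known. Biroli et al. (2024) describe a related memorization transition in diffusion models, where the encoder is fixed. Futami and Fujisawa (2025) give generalization bounds for discrete autoencoders that depend on the complexity of the encoder, which we leave unrestricted.

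We borrow three techniques. Lemma 3 is in the spirit of the theorem of Friedgut et al. (2002) on nearly linear Boolean functions. Lemma 4 adapts the sampling argument behind channel resolvability (Han and Verdú, 1993). Comparing fluctuations with the excess loss is the localization principle of learning theory (Bartlett et al., 2005).

## 3 Noisy channel with finite data

Section 3.1 defines the game. The main theorem is in Section 3.2, and Section 3.3 covers Hamming losses and games of fixed size. Proofs are in the appendices.

### 3.1 Languages, receivers and losses

Fix integers $q,d\ge2$, a number $\lambda>0$, and a noise level $0<\epsilon<(d-1)/d$. An object is a point $x\in\mathcal F=[q]^K$, and $\mu$ is the uniform law on $\mathcal F$. Messages have $L=\lfloor\lambda K\rfloor$ symbols from an alphabet $\mathcal A$ of size $d$. We let $K\to\infty$.

A language, or sender, is any map $\ell:\mathcal F\to\mathcal A^L$. It is *compositional* if each symbol $\ell_j(x)$ depends on at most one feature. A compositional language is *efficient* if $\ell(x)$ is uniform on $\mathcal A^L$. For example, with four shapes, four colors and a binary alphabet, spelling the shape with two symbols and the color with two more is efficient. Adding a fifth symbol that repeats the first is compositional but not efficient.

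Let $\mathcal C$ be the set of efficient compositional languages, and let $b\ge0$ be the largest integer such that $d^b$ divides $q$. One feature can supply up to $b$ independent uniform symbols, so $\mathcal C$ is nonempty exactly when $L\le bK$. We say that messages have *spare room* if $\lambda>b$. For $d=q$ and $L=K$, the set $\mathcal C$ consists of the compositional bijections of Kuciński et al. (2021).

The channel $W(y|m)=\prod_j w(y_j|m_j)$ keeps a symbol with probability $1-\epsilon$ and turns it into each other symbol with probability $\epsilon/(d-1)$. With natural logarithms and binary entropy $h_2$, put
$$C=\log d-h_2(\epsilon)-\epsilon\log(d-1),\qquad \theta=\log\frac{(1-\epsilon)(d-1)}{\epsilon}>0 .$$
The capacity of a message is $LC$.

A receiver $r$ assigns to each $y\in\mathcal A^L$ one distribution $r_i(\cdot|y)$ per feature, called a head. Describing $x$ by $m$ costs
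$$c_r(x,m)=-\sum_yW(y|m)\sum_{i=1}^K\log r_i(x_i|y).$$
The training set consists of $N=N(K)$ independent samples from $\mu$, with empirical law $\hat\mu$. The test and training losses of a protocol $(\ell,r)$ are
$$J(\ell,r)=\mathbb E_{x\sim\mu}\,c_r(x,\ell(x)),\qquad \hat J(\ell,r)=\mathbb E_{x\sim\hat\mu}\,c_r(x,\ell(x)).$$
A protocol is *trained* if it minimizes $\hat J$. Write $J_{\min}=\min J$ and $J^*=K\log q-LC$. These are equal when $\lambda\le b$ (Appendix A). The *irregularity* $\operatorname{irr}(\ell)$ is the minimum of $\hat\mu(\ell\ne\ell^0)$ over compositional $\ell^0$.

Training does not define the sender on unseen objects. It is natural to use there the message that the receiver understands best, as in the obverter procedure (Oliphant and Batali, 1997).

### 3.2 Capacity and compositionality

Put $\omega=15\,\theta\sqrt{L\log K}$. "With high probability" means with probability tending to one.

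**Theorem 1.** *There is $\alpha=\alpha(q,d,\lambda,\epsilon)>0$ such that the following holds with high probability.*

**(i) Compositionality.** *Let $\lambda\le b$ and $\log N\ge LC+\omega$. For every trained $(\ell,r)$ there is $\ell^0\in\mathcal C$ that equals $\ell$ on the whole training set. For every $x\in\mathcal F$, the message $\ell^0(x)$ is the unique minimizer of $c_r(x,\cdot)$, and its cost is within $2K^{-24}$ of $J^*$. Moreover, every protocol satisfies*
$$\hat J(\ell,r)\ge\min\hat J+K^{-24}\operatorname{irr}(\ell).$$

**(ii) Generalization without compositionality.** *Let $\lambda>b$. Every protocol with a compositional sender has $J\ge J_{\min}+\alpha K$. If also $\log N\ge LC+\omega$, every trained $(\ell,r)$ satisfies $\operatorname{irr}(\ell)\ge\alpha$ and $\min_{\ell'}J(\ell',r)\le J_{\min}+6K^{-24}$.*

**(iii) Memorization.** *Let $\log N\le LC-\omega$. Every trained protocol has $\hat J\le K^{-97}$. This bound is also met by a protocol whose sender agrees with each compositional language on only $O(\log K)$ distinct training objects. If $\lambda\le b$, every trained receiver satisfies*
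$$J(\ell^0,r)\ge J^*+\alpha\,(LC-\log N)^2/K\qquad\text{for all }\ell^0\in\mathcal C .$$

Say that *compositionality emerges* if, with high probability, the sender of every trained $(\ell,r)$ agrees on the training set with a compositional $\ell^0$ for which $J(\ell^0,r)\le J_{\min}+1/K$. In words, the sender speaks a compositional language and the receiver understands it on new objects.

**Corollary 1.** *Suppose $|\log N-LC|\ge\omega$. Compositionality emerges if and only if $\lambda\le b$ and $\log N>LC$ for all large $K$.*

Below capacity, a trained protocol is an error-correcting code for the training set: the most likely values of the heads identify the object with error probability at most $\hat J/\log2$. Above capacity no such code exists, and the agents must settle for partial information about the features.

For example, take $d=q=4$, $L=K$ and $\epsilon=0.1$. The threshold is about $2.59^K$ objects out of $4^K$. Without noise, no training set would force compositionality, since every bijection would be optimal. More generally, if $d=q$, $L=K$ and $N=e^{RK}$ with $0<R<\log q$, the equation $C=R$ defines a critical noise level. The agents memorize below it and become compositional above it.

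### 3.3 Hamming losses and small games

The threshold is the same for losses of the form studied by Kuciński et al. (2021). Let $\rho$ be the Hamming distance. Suppose the receiver outputs an arbitrary guess $z(y)\in\mathcal F$ and pays $H(\rho(x,z(y)))$. Assume $H(0)=0$ and $\theta\le H(n+1)-H(n)\le K$. Up to an affine change, this covers every increasing $H$ whose increments are within a factor $K/\theta$ of each other.

**Theorem 2.** *Let $d=q$ and $L=K$. For this loss, Theorem 1(i) holds with $J^*$ replaced by $J_H^*=\mathbb E\,H(\mathrm{Bin}(K,\epsilon))$, which is the minimal test loss. If $\log N\le LC-\omega$, the minimal training loss is at most $K^{-97}$.*

Theorem 1(ii) fixes the noise and lets the game grow. In the opposite order of limits, spare room is harmless. The next statement includes games with five symbols and four feature values, as in the experiments of Kuciński et al.

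**Proposition 1.** *Fix $K$, $L$ and $d\ge q\ge3$. If $\epsilon<(d-1)/d$ is close enough to $(d-1)/d$, every minimizer of the cross-entropy test loss has a compositional sender.*

## 4 Limitations

**Optimization.** The results concern minimizers and near-minimizers. They do not show that gradient descent finds them.

**Size.** Theorems 1 and 2 are asymptotic, and their powers of $K$ are not optimized. The window $|\log N-LC|<\omega$ is not covered.

**The sender below capacity.** Theorem 1(iii) does not exclude that an exact minimizer has a compositional sender. It shows that the receiver fails to learn the language, and that any advantage over an unstructured sender is at most $K^{-97}$.

**Remaining biases.** Features are independent and uniform, the channel is symmetric, and the loss refers to the true features. Some reference to the features is unavoidable (Kuciński et al., 2021, Theorem 1).

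## 5 Conclusions

We determined when a noisy channel makes unrestricted agents compositional in large signaling games. Noise leads to error correction while the training objects fit within the capacity of a message. Once they do not, and provided there is no spare room, it leads to exact compositionality and zero-shot generalization. With spare room, generalization occurs without compositionality.

## A Preliminaries

Except in the proof of Proposition 1, $K$ is large. Implied constants and $\alpha>0$ depend only on $q,d,\lambda,\epsilon$, and $\alpha$ may decrease between uses. We write $\mu f$ and $\hat\mu f$ for averages over objects, $U$ for the uniform law on $\mathcal A^L$, and $\mathbb E_y$ for averaging under $U$. Set
$$\kappa=K^{-10},\quad\delta=K^{-24},\quad\eta=K^{-100},\quad t=\theta\sqrt{50L\log K}\le\omega/2,\quad\zeta=1-\frac{\epsilon d}{d-1}>0 .$$
There are at most $(Kd^q)^L=e^{O(K\log K)}$ compositional languages. The matrix $w$ is doubly stochastic and invertible. The kernel
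$$k(m,y)=d^LW(y|m)=\exp\big(LC-\theta(\rho(m,y)-\epsilon L)\big)\tag{1}$$
is symmetric and has mean one in each variable. For $y\sim W(\cdot|m)$, Hoeffding's inequality gives
$$\mathbb P\big(k(m,y)>e^{LC+t}\big)\le\eta,\qquad\mathbb P\big(k(m,y)<e^{LC-t}\big)\le\eta.\tag{2}$$

Put $r_y(x)=\prod_ir_i(x_i|y)$, $P(x,y)=q^{-K}W(y|\ell(x))$ and $Q(x,y)=d^{-L}r_y(x)$. Expanding the logarithm shows that
$$\Delta(\ell,r):=J(\ell,r)-J^*=\mathrm{KL}(P\|Q).\tag{3}$$
For $\ell^0\in\mathcal C$, the function $r^0_y(x)=q^{-K}k(\ell^0(x),y)$ is a product probability measure, with all marginal probabilities at least $e^{-\theta b}/q$. Therefore
$$\Delta(\ell^0,r)=\mathbb E_y\,\mathrm{KL}(r^0_y\|r_y).\tag{4}$$
In particular, $J_{\min}=J^*$ when $\lambda\le b$.

**Lemma 1.** *Let $\ell$ be compositional, and let $P_Y$ be the law of the received string.*

*(a) If $\ell\notin\mathcal C$, then $\|P_Y-U\|_1\ge\alpha$ and $\Delta(\ell,r)\ge\alpha$ for every $r$.*

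*(b) If $\lambda>b$, then $J(\ell,r)\ge\max(J^*,0)+\alpha K$ for every $r$.*

*Proof.* Assign each position to a feature that determines its symbol. This gives independent blocks of lengths $L_1,\dots,L_K$. No group of $b+1$ symbols from one block is uniform, because $d^{b+1}\nmid q$. There are finitely many maps $[q]\to\mathcal A^n$ with $n\le b+1$, and $w$ is invertible. So a nonuniform group of at most $b+1$ symbols from one block stays at distance at least $\alpha$ from uniform after the channel.

If $\ell\notin\mathcal C$, such a group exists. Part (a) follows from Pinsker's inequality and $\Delta\ge\mathrm{KL}(P_Y\|U)$.

For (b), there are $\sum_i\lfloor L_i/(b+1)\rfloor\ge(L-bK)/(b+1)$ disjoint such groups. Divergence from a product measure is superadditive, so $\Delta\ge\alpha K$. Also, at least half of the features have $L_i\le2\lambda$. Their posterior probabilities are all at least $e^{-2\lambda\theta}/q$, so $J\ge\alpha K$. ∎

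**Lemma 2** (random coding). *Give independent uniform messages to at most $e^{LC-\omega}$ items, with any prior on the items. Some decoder has expected error probability at most $2\eta$.*

*Proof.* Decode to the item whose message has $k(m,y)\ge e^{LC-t}$, if it is unique. The true item fails this test with probability at most $\eta$. By Markov's inequality, each other item passes with probability at most $e^{t-LC}$. Finally, $e^{t-\omega}\le\eta$. ∎

## B Stability of compositional communication

**Lemma 3.** *If $\Delta=\Delta(\ell,r)\le\kappa$, there is $\ell^0\in\mathcal C$ with $\kappa\,\mu(\ell\ne\ell^0)\le\Delta$.*

*Proof.* Let $\sigma=K^{-3/2}$, and define
$$\nu_y(x)=q^{-K}k(\ell(x),y),\qquad e_y=\sum_x\Big(\sqrt{\nu_y(x)}-\sqrt{r_y(x)}\Big)^2 .$$
Divergence dominates squared Hellinger distance, so (3) gives $\mathbb E_ye_y\le\Delta$. Write $y^{j,a}$ for $y$ with position $j$ set to $a$. Then
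$$\nu_{y^{j,a}}(x)=\nu_y(x)\,\frac{w(a|\ell_j(x))}{w(y_j|\ell_j(x))},\tag{5}$$
and the fraction lies in $[e^{-\theta},e^\theta]$.

Call $y$ *clean* if $e_y\le\sigma^4$. By Cauchy–Schwarz, this implies $\|\nu_y-r_y\|_1\le3\sigma^2$. Call $y$ *good* if all strings within distance two of it are clean. The strings that are not good have $U$-measure $O(K^8\Delta)$.

Join $y^0$ to $y$ by the path that overwrites positions from left to right. If the endpoints are independent and uniform, every vertex is uniform. So for some $y^0$, the set $G$ of strings whose entire path is good satisfies
$$U(G^c)=O(K^9\Delta)=o(1).\tag{6}$$
The path to a point of $G$ stays in $G$.

*Step 1: no symbol is nearly constant.* Suppose that $y$ and its neighbors are clean. Summing (5) over $x$ gives, for every $a$,
$$\sum_sw(a|s)\,\frac{\nu_y(\ell_j=s)}{w(y_j|s)}=1+O(\sigma^2).$$
Inverting $w$ yields
$$r_y(\ell_j=s)=w(y_j|s)+O(\sigma^2).\tag{7}$$

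*Step 2: at a good string, each symbol nearly depends on one feature.* Fix a good $y$ and a position $j$. Call $x$ typical if $|\log(\nu_{y'}(x)/r_{y'}(x))|<\theta/10$ for all $d$ strings $y'=y^{j,a}$. The objects failing this at $y'$ have $\nu_{y'}$-mass $O(\sigma^2)$. By (5) and cleanness of $y$, the atypical objects have $r_y$-mass $O(\sigma^2)$.

Fix a feature $i$ and draw $x,x'$ independently from $r_y$. Let $z$ be $x'$ with feature $i$ taken from $x$, and let $z'$ be $x$ with feature $i$ taken from $x'$. All four objects have law $r_y$, and $r_{y'}(x)r_{y'}(x')=r_{y'}(z)r_{y'}(z')$ for every $y'$. If all four are typical, then for each $y'=y^{j,a}$,
$$\left|\log\frac{\nu_{y'}(x)\nu_{y'}(x')}{\nu_{y'}(z)\nu_{y'}(z')}\right|<\frac{2\theta}5 .$$
By (5), the logarithm equals $\theta n_a$ plus a term independent of $a$, where
$$n_a=\mathbf 1_{\ell_j(x)=a}+\mathbf 1_{\ell_j(x')=a}-\mathbf 1_{\ell_j(z)=a}-\mathbf 1_{\ell_j(z')=a}.$$
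The integers $n_a$ differ by less than one and sum to zero, so they vanish. Thus, with probability $1-O(\sigma^2)$,
$$\{\ell_j(x),\ell_j(x')\}=\{\ell_j(z),\ell_j(z')\}\quad\text{as multisets}.\tag{8}$$

Fix an $x'$ for which this probability bound holds over $x$. The events $\ell_j(z)\ne\ell_j(x')$ and $\ell_j(z')\ne\ell_j(x')$ are independent, and together they violate (8). One of them therefore has probability $O(\sigma)$. By (8), up to probability $O(\sigma)$, the symbol $\ell_j(x)$ either equals a function of $x_i$ alone or equals a function not involving $x_i$.

Suppose the second alternative held for every $i$. Resampling the features one at a time would show that two independent objects get the same symbol with probability $1-O(K\sigma)=1-o(1)$. This contradicts (7). Hence there are a feature $i(j,y)$ and a map $g_{j,y}:[q]\to\mathcal A$ with
$$r_y\big(\ell_j(x)\ne g_{j,y}(x_{i(j,y)})\big)=O(\sigma).\tag{9}$$
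By (5), the event in (9) also has probability $O(\sigma)$ under $r_{y'}$ for every neighbor $y'$ of $y$.

*Step 3: the feature does not depend on the string.* Let $y,y'$ be good neighbors. Under $r_{y'}$, the variables $g_{j,y}(x_{i(j,y)})$, $g_{j,y'}(x_{i(j,y')})$ and $\ell_j(x)$ agree with probability $1-O(\sigma)$. If the two features differed, the first two variables would be independent. By (7), they would then agree with probability at most $1-\epsilon+o(1)$. So $i(j,y)=i(j)$ is constant on $G$.

Suppose that positions $j\ne j'$ had the same feature and the same map at $y^0$. Choose $y'$ within distance one of $y^0$ with $y'_j\ne y'_{j'}$. Then $\ell_j=\ell_{j'}$ with $r_{y'}$-probability $1-O(\sigma)$, contradicting (7) at $y'$. Thus each feature is assigned to at most $d^q$ positions.

*Step 4: the heads are bounded below.* Let $y\in G$ and $y'=y^{j,a}$. Put $\chi_i=1$ for $i\ne i(j)$, and
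$$\chi_{i(j)}(v)=\frac{w(a|g_{j,y}(v))}{w(y_j|g_{j,y}(v))}.$$
By (5) and (9), the measure $r_y(x)\chi_{i(j)}(x_{i(j)})$ is within $O(\sigma)$ of $r_{y'}$ in total variation. In particular its mass is $1+O(\sigma)$. Taking marginals gives
$$r_i(v|y')=\chi_i(v)\,r_i(v|y)+O(\sigma).\tag{10}$$
A path from $y^0$ changes each position at most once, so each head is multiplied by at most $d^q$ nontrivial factors. With $\Gamma=e^{\theta d^q}$, every $y\in G$ satisfies
$$\Gamma^{-1}r_i(v|y^0)-O(K\sigma)\le r_i(v|y)\le\Gamma r_i(v|y^0)+O(K\sigma).$$
By (3) and Pinsker's inequality, $\mathbb E_yr_i(v|y)=Q(x_i=v)=1/q+o(1)$. The upper bound and (6) give $\Gamma r_i(v|y^0)\ge1/q-o(1)$. The lower bound then gives $r_i(v|y)\ge1/(2q\Gamma^2)$ on $G$.

The agreement in Step 3 now forces $g_{j,y}=g_{j,y'}$ for neighbors in $G$. Call the common map $g_j$, and define the compositional language $\ell^0_j(x)=g_j(x_{i(j)})$. The error in (10) is now a relative error $O(\sigma)$. Multiplying over $i$, we obtain for all $y\in G$ and all $x$,
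$$\frac{r_{y^{j,a}}(x)}{r_y(x)}=(1+o(1))\,\frac{w(a|\ell^0_j(x))}{w(y_j|\ell^0_j(x))}.\tag{11}$$

*Step 5: every exception contributes to the loss.* For each $x$ with $\ell(x)\ne\ell^0(x)$, fix a position $j$ where they differ. For $y\in G$, put $y'=y^{j,\ell_j(x)}$ and $y''=y^{j,\ell^0_j(x)}$. By (5) and (11),
$$\frac{\nu_{y'}(x)}{\nu_{y''}(x)}=e^\theta,\qquad\frac{r_{y'}(x)}{r_{y''}(x)}=e^{-\theta+o(1)} .$$
At one of these two strings, $|\log(\nu/r)|\ge\theta/2$. The corresponding term of $e_{y'}$ or $e_{y''}$ is at least $\alpha\nu_y(x)$. Each term is used for at most $d$ strings $y$, so
$$\mathbb E_y\big[\mathbf 1_G\,\nu_y(\ell\ne\ell^0)\big]=O(\Delta).$$
Outside $G$ we use $\nu_y(\mathcal F)\le2+2e_y$ and (6). Altogether,
$$\mu(\ell\ne\ell^0)=\mathbb E_y\nu_y(\ell\ne\ell^0)=O(K^9\Delta).$$
This is at most $\Delta/\kappa$, and it is $o(1)$. By (3), the string received under $\ell$ is within $o(1)$ of uniform, so the same is true under $\ell^0$. Lemma 1(a) gives $\ell^0\in\mathcal C$. ∎

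## C Optimality on the training set

In this appendix $\log N\ge LC+\omega$. Put $M=e^{LC+t}$, so that $N\ge MK^{150}$. Let $\bar k=k\mathbf 1_{k\le M}$. By (2), $k-\bar k$ has mean at most $\eta$ in each variable.

### C.1 Properties of the losses

We treat both losses together. A receiver $u$ selects for each $y$ a penalty $u_y$ from a set $\Phi$ of functions $\mathcal F\to[0,K^3]$. Its cost table is $c_u(x,m)=\mathbb E_y\,k(m,y)u_y(x)$. All norms below are supremum norms. We always have:

**(P1)** $\Phi$ has an $\eta$-dense subset $\Phi'$ with $\log|\Phi'|\le K^2$.

When $\lambda\le b$, we also have:

**(P2)** $J(\ell,u)\ge J^*+\kappa\min_{\ell^0\in\mathcal C}\mu(\ell\ne\ell^0)$ for all $\ell,u$.

**(P3)** Each $\ell^0\in\mathcal C$ has a receiver $u^0$ whose cost table satisfies $c^0(x,\ell^0(x))=J^*$, and $c^0(x,m)\ge J^*+\kappa$ for $m\ne\ell^0(x)$.

**(P4)** For $\varphi\in\Phi$, the quantity $D_y(\varphi)=\mu[k(\ell^0(\cdot),y)(\varphi-u^0_y)]$ is nonnegative. It is at least $K^{-51}$ if $\|\varphi-u^0_y\|>\delta$.

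**Cross-entropy.** Let $\Phi$ consist of the functions $-\sum_i\log p_i(x_i)$, where the distributions $p_i$ have all probabilities at least $e^{-K^2}$. For a given sender, the optimal heads for $J$ or $\hat J$ are the corresponding posterior marginals. With high probability, each value of each feature has sample frequency at least $1/(2q)$. The posterior marginals are then at least $e^{-\theta L}/(2q)$, so restricting to $\Phi$ excludes no optimal receiver.

A penalty is described by $qK$ numbers in $[0,K^2]$, which gives (P1). Lemma 3 gives (P2). For $u^0_y=-\log r^0_y$, equation (1) yields $c^0(x,m)=J^*+\theta\zeta\rho(\ell^0(x),m)$, which gives (P3). Finally, $D_y(\varphi)=\sum_i\mathrm{KL}(r^0_i(\cdot|y)\|p_i)$. If $\|\varphi-u^0_y\|>\delta$, some log-probability changes by more than $\delta/K$, so some probability changes by at least $\alpha\delta/K$. Pinsker's inequality gives (P4).

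**Hamming losses.** Here $d=q$, $L=K$, we identify $\mathcal A$ with $[q]$, and $J^*$ is read as $J_H^*$. The set $\Phi=\{H(\rho(\cdot,z)):z\in\mathcal F\}$ has $q^K$ elements, which gives (P1).

For every $n$, the sets $\{(x,y):\rho(x,z(y))\le n\}$ and $\{(x,y):\rho(\ell(x),y)\le n\}$ have equal size. The second consists of the largest values of $P$. So $\rho(x,z(y))$ stochastically dominates $\mathrm{Bin}(K,\epsilon)$; compare Kostina and Verdú (2013). Summation by parts gives
$$J(\ell,u)-J_H^*\ge\theta\big(\mathbb E\rho(x,z(y))-\epsilon K\big).$$
By (1), the right side is the cross-entropy excess $\Delta(\ell,r)$ for $r_y=W(\cdot|z(y))$. Thus Lemma 3 gives (P2).

Let $\psi(m,m')=\sum_yW(y|m)H(\rho(y,m'))$. It equals $J_H^*$ if $m=m'$. Otherwise a coordinatewise coupling shows that it is at least $J_H^*+\theta\zeta$. Each $\ell^0\in\mathcal C$ is an isometry, so $u^0_y=H(\rho(\ell^0(\cdot),y))$ belongs to $\Phi$. We have $c^0(x,m)=\psi(m,\ell^0(x))$ and $D_y(H(\rho(\cdot,z)))=\psi(y,\ell^0(z))-J_H^*$. These give (P3) and (P4).

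### C.2 Compressing the receiver

The channel blurs the receiver. As a result, the effect of changing it on a set of measure $\beta$ can be described by about $\beta M$ strings.

**Lemma 4.** *For each $\beta\in\{0,d^{-L},2d^{-L},\dots,1\}$ there is a deterministic family $\mathcal N_\beta$ of functions of $(x,m)$ with the following property. Let $U(B)=\beta$, and for $y\in B$ let $f_y$ be a difference of two elements of $\Phi\cup\{0\}$. Then $\mathbb E_y[\mathbf 1_Bk(m,y)f_y(x)]$ is uniformly within $\delta$ of a member of $\mathcal N_\beta$. If $\beta M<K^{-28}$, then $\mathcal N_\beta=\{0\}$. Otherwise $\log|\mathcal N_\beta|\le\beta MK^{59}$.*

*Proof.* Round the penalties to $\Phi'$ and replace $k$ by $\bar k$. The error is at most $(2+K^3)\eta<\delta/2$. If $\beta M<K^{-28}$, what remains is at most $\beta MK^3<\delta/2$ in absolute value.

Otherwise draw $n=\lceil\beta MK^{56}\rceil$ independent uniform strings from $B$, and average $\beta\bar k(m,y)f_y(x)$ over them. Each term has the required mean, absolute value at most $\beta MK^3$, and second moment at most $\beta MK^6$. By Bernstein's inequality, an error above $\delta/2$ has probability at most $2e^{-K^2/10}$. There are only $e^{O(K)}$ pairs $(x,m)$, so some draw works for all of them.

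Let $\mathcal N_\beta$ contain all averages of this form. Each of the $n$ terms is specified by a string and two elements of $\Phi'\cup\{0\}$. Hence $\log|\mathcal N_\beta|\le3K^2n\le\beta MK^{59}$. ∎

We use another standard consequence of Bernstein's inequality. For $h:\mathcal F\to[0,A]$, $0<\tau\le1$ and $T>0$, with probability at least $1-2e^{-T}$,
$$|\hat\mu h-\mu h|\le\tau\,\mu h+\frac{2AT}{\tau N}.\tag{12}$$
Each application below is to a deterministic family. The value of $T$ permits a union bound over that family and over all compositional languages, strings and values of $\beta$.

**Lemma 5.** *With high probability, every receiver $u$ satisfies $|\min_\ell\hat J(\ell,u)-\min_\ell J(\ell,u)|\le3\delta$, and $|\hat J(\ell,u)-J(\ell,u)|\le3\delta$ for every compositional $\ell$.*

*Proof.* Approximate $c_u$ within $\delta$ by $F\in\mathcal N_1$, clipped to $[0,K^3]$. Apply (12) to $\min_mF(x,m)$ and to $F(x,\ell(x))$, with $\tau=K^{-28}$ and $T=2MK^{59}$. The deviation is at most $K^{-25}+4K^{90}M/N\le\delta$. ∎

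The receiver can still overfit at strings unusually close to a training message. The next lemma shows that no message is likely to produce such a string.

**Lemma 6.** *With high probability, each $\ell^0\in\mathcal C$ has a set $\mathcal E\subset\mathcal A^L$ such that $W(\mathcal E|m)\le K^{-28}$ for all $m$, and*
$$\big|(\hat\mu-\mu)[k(\ell^0(\cdot),y)\varphi]\big|\le K^{-67}\qquad\text{for all }y\notin\mathcal E,\ \varphi\in\Phi .$$

*Proof.* Let $Z(y)=\hat\mu[(k-\bar k)(\ell^0(\cdot),y)]$ and $\mathcal E=\{Z>K^{-71}\}$. The function
$$\xi_m(x)=\mathbb E_y\big[\bar k(m,y)\,(k-\bar k)(\ell^0(x),y)\big]$$
takes values in $[0,M\eta]$. Since $\ell^0(x)$ is uniform, $\mu\xi_m\le\eta$. By (12) with $\tau=1$ and $T=K^2$, we have $\mathbb E_y[\bar k(m,y)Z(y)]=\hat\mu\xi_m\le3\eta$. Hence $W(\mathcal E|m)\le\eta+3K^{71}\eta\le K^{-28}$.

Next apply (12) to $\bar k(\ell^0(\cdot),y)\varphi$ for $\varphi\in\Phi'\cup\{1\}$, with $\tau=K^{-71}$ and $T=2K^2$. The deviation is at most $2K^{-68}$. For $y\notin\mathcal E$, restoring $k$ adds at most $K^3(Z(y)+\eta)\le2K^{-68}$. The case $\varphi=1$ then shows that passing from $\Phi'$ to $\Phi$ adds at most $3\eta$. ∎

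### C.3 Irregular forms are never profitable

**Proposition 2.** *Let $\lambda\le b$. With high probability, each $(\ell,u)$ with $\hat J(\ell,u)\le\min\hat J+\delta$ has an $\ell^0\in\mathcal C$ such that*
$$\hat J(\ell,u)\ge\min\hat J+\tfrac\kappa8\,\hat\mu(\ell\ne\ell^0).$$
*If $(\ell,u)$ is trained, then also $\|c_u-c^0\|\le2\delta$.*

*Proof. Step 1: choosing $\ell^0$.* By (P3), $\min\hat J\le J^*$. Let $\ell_u(x)$ minimize $c_u(x,\cdot)$. Lemma 5 gives $J(\ell_u,u)\le J^*+4\delta$. By (P2), some $\ell^0\in\mathcal C$ has $\mu(\ell_u\ne\ell^0)\le4\delta/\kappa$. Therefore
$$J(\ell^0,u)-J^*\le4\delta+4K^3\delta/\kappa\le5K^{-11}.$$

*Step 2: what the receiver pays for deviating.* Take $\mathcal E$ from Lemma 6, and set
$$B=\{y\notin\mathcal E:\|u_y-u^0_y\|>\delta\},\qquad\beta=U(B).$$
Let $u'$ equal $u$ on $B$ and $u^0$ elsewhere. Let $u''$ equal $u^0$ on $B$ and $u$ elsewhere. Put
$$\Pi=J(\ell^0,u')-J^*=\mathbb E_y[\mathbf 1_BD_y(u_y)].$$
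By (P4), Step 1 and Lemma 6,
$$K^{-51}\beta\le\Pi\le5K^{-11},\qquad\|c_u-c_{u'}\|\le\delta+K^{-25}\le2\delta,\tag{13}$$
$$\hat J(\ell^0,u)-\hat J(\ell^0,u'')\ge\Pi-2K^{-67}\beta\ge(1-K^{-15})\Pi.\tag{14}$$

*Step 3: what the sender can gain on all objects.* For a cost table $c$, define
$$\gamma_c(x)=c(x,\ell^0(x))-\min_{m\ne\ell^0(x)}c(x,m).$$
Write $\gamma=\gamma_{c_{u'}}$, $S=\{\gamma>-\kappa/2\}$ and $h=(\gamma+\kappa/2)_+$.

Take $S'\subset S$ with $\mu(S')\le1/(2q^2)$. Consider the sender that follows $\ell^0$ outside $S'$ and uses the best other message on $S'$. Distinct compositional languages differ on a set of measure at least $q^{-2}$, since their symbols at one position involve at most two features. So $\ell^0$ is a nearest element of $\mathcal C$ to this sender. Property (P2) gives
$$\mu[(\gamma+\kappa)\mathbf 1_{S'}]\le\Pi,\tag{15}$$
and hence $\mu(S')\le2\Pi/\kappa\le10/K$.

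If $\mu(S)$ exceeded $1/(2q^2)$, a subset with measure between $1/(4q^2)$ and $1/(2q^2)$ would contradict this. So (15) holds for $S'=S$, that is, $\mu h+\frac\kappa2\mu(S)\le\Pi$. Since $h\le2K^3\mathbf 1_S$,
$$\mu h\le\frac{\Pi}{1+K^{-13}/4}\le(1-K^{-14})\Pi.\tag{16}$$

*Step 4: what the sender can gain on the sample.* By Lemma 4, there is $F\in\mathcal N_\beta$ with $\|c^0+F-c_{u'}\|\le\delta$. Let $\tilde h=(\gamma_{c^0+F}+\kappa/4)_+$. The map $c\mapsto\gamma_c$ is 2-Lipschitz, so (13) gives
$$\gamma_{c_u}+\kappa/8\le\tilde h\le h.\tag{17}$$
We claim that
$$\hat\mu\tilde h\le(1-2K^{-15})\Pi.\tag{18}$$
If $\beta M<K^{-28}$, then $F=0$, and (P3) gives $\tilde h=0$.

Otherwise, note that $\tilde h$ is determined by $(\ell^0,F)$. Apply (12) to all functions of this form that are bounded by $2K^3$, with $\tau=K^{-15}$ and $T=2\beta MK^{59}\ge\log|\mathcal N_\beta|+K^{31}$. Using (13), (16) and (17),
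$$\hat\mu\tilde h\le(1+K^{-15})\mu h+8K^{77}\beta M/N\le(1-K^{-14}+2K^{-15})\Pi .$$
This proves (18).

*Step 5: comparison.* By (17), and then by (14) and (18),
$$\hat J(\ell,u)\ge\hat J(\ell^0,u)-\hat\mu\tilde h+\tfrac\kappa8\hat\mu(\ell\ne\ell^0)\ge\hat J(\ell^0,u'')+K^{-15}\Pi+\tfrac\kappa8\hat\mu(\ell\ne\ell^0).$$
This proves the first assertion. For a trained protocol it forces $\Pi=0$. Then (13) gives $\beta=0$, so $u'=u^0$ and $\|c_u-c^0\|\le2\delta$. ∎

## D Proofs of the main results

**Proof of Theorem 1(i).** For a trained protocol, Proposition 2 gives $\hat\mu(\ell\ne\ell^0)=0$ and $\|c_r-c^0\|\le2\delta$. Since $4\delta<\kappa$, property (P3) gives the claims about best messages and their costs.

For the last claim, replace the receiver by the optimal one for $\ell$. If the excess training loss is then above $\delta$, use $\operatorname{irr}(\ell)\le1$. Otherwise use Proposition 2. ∎

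**Proof of Theorem 1(ii).** Encode the first $\min(K,\lfloor(LC-\omega)/\log q\rfloor)$ features using Lemma 2. Fano's inequality gives $J_{\min}\le\max(J^*,0)+O(\omega)$. Lemma 1(b) now gives the first claim.

Let $\log N\ge LC+\omega$ and let $(\ell,r)$ be trained. Lemma 5 gives
$$\hat J(\ell,r)\le J_{\min}+3\delta,\qquad\min_{\ell'}J(\ell',r)\le J_{\min}+6\delta .$$
It also gives $\min_{r'}\hat J(\ell^0,r')\ge J_{\min}+\alpha K-3\delta$ for every compositional $\ell^0$.

Put $p=\hat\mu(\ell\ne\ell^0)$. Draw $X\sim\hat\mu$, and couple the strings $Y,Y^0$ received under $\ell,\ell^0$ so that they agree when $\ell(X)=\ell^0(X)$. Conditioning on the indicator of this event gives the conditional entropy bound
$$\operatorname{Ent}(X_i|Y^0)\le h_2(p)+p\log q+\operatorname{Ent}(X_i|Y).$$
Summing over $i$ yields $K(h_2(p)+p\log q)\ge\alpha K-6\delta$. So $p$ is bounded below by a positive constant. ∎

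**Proof of Theorem 1(iii).** The argument works for every training set. Choose $\ell$ uniformly at random. By Lemma 2 and Markov's inequality, with probability at least $1-2/K$ the training objects can be decoded with error at most $K^{-99}$. Fano's inequality then gives training loss at most $K^{-97}$.

The probability that $\ell$ agrees with some compositional language on $n$ distinct training objects is at most $(Kd^q)^L(Nd^{-L})^n$. Since $C<\log d$, this tends to zero for a suitable $n=O(\log K)$. The first two claims follow.

For the last claim, put $\Lambda=LC-\log N$ and fix $\ell^0\in\mathcal C$. By Markov's inequality and a union bound, all but a fraction $e^{-\Lambda/2}$ of strings $y$ satisfy $k(\ell^0(x),y)\le e^{LC-\Lambda/2}$ for every training object $x$. By (1), for such $y$ and $x$,
$$\rho(\ell^0(x),y)\ge\epsilon L+\Lambda/(2\theta).$$
The left side is a sum of $K$ functions of single features, each with values in $[0,b]$. The trained heads are marginals of a distribution on the training set. So the mean of this sum under $r_y$ is at least $\epsilon L+\Lambda/(2\theta)$. Its mean under $r^0_y$ is $\epsilon L$.

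The total variation distances between corresponding heads therefore sum to at least $\Lambda/(2\theta b)$. By (4), Pinsker's inequality and Cauchy–Schwarz,
$$J(\ell^0,r)-J^*\ge(1-e^{-\Lambda/2})\,\frac{\Lambda^2}{2\theta^2b^2K}.\qquad∎$$

**Proof of Corollary 1.** Part (i) gives sufficiency. If $\lambda>b$, the first claim of (ii) excludes every compositional $\ell^0$. If $\lambda\le b$ and $\log N\le LC-\omega$, part (iii) excludes the efficient ones and Lemma 1(a) excludes the others. ∎

**Proof of Theorem 2.** The proof of Theorem 1(i) uses only (P1)–(P4), which were verified for this loss in Appendix C.1. Properties (P2) and (P3) identify $J_H^*$ as the minimal test loss. Below capacity, Lemma 2 gives training loss at most $2\eta H(K)\le K^{-97}$. ∎

**Proof of Proposition 1.** Minimizing $J$ amounts to maximizing $\sum_iI(X_i;Y)$. Since $d\,w(a|s)=1+\zeta(d\mathbf 1_{a=s}-1)$, expansion at $\zeta=0$ gives
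$$\sum_iI(X_i;Y)=\frac{d\zeta^2}2\sum_{j,s}V_1(\{\ell_j=s\})+O(\zeta^3),\qquad V_1(S)=\sum_i\operatorname{Var}\mu(S|X_i).$$

Let $p=\mu(S)$, and let $V_n$ be the squared norm of the degree-$n$ part of the Efron–Stein decomposition of $\mathbf 1_S$. Then $\sum_{n\ge1}V_n=p-p^2$. Obtain $X'$ from $X$ by moving every feature independently to a uniformly chosen different value. Then
$$0\le\mathbb P(X\in S,\,X'\in S)=p^2+\sum_{n\ge1}\frac{(-1)^nV_n}{(q-1)^n}\le p^2-\frac{V_1}{q-1}+\frac{p-p^2-V_1}{(q-1)^2}.$$
Together with $V_1\le p-p^2$, this gives
$$V_1\le p\min\{1-p,\ (q-2)p+1/q\}\le p(1-1/q).$$
For $q\ge3$ and $p>0$, equality requires $p=1/q$ and $V_1=p-p^2$. Then $\mathbf 1_S$ is a sum of functions of single features. As it takes only two values, it depends on one feature.

Consequently $\sum_sV_1(\{\ell_j=s\})\le1-1/q$, with equality only if $\ell_j$ depends on one feature. Indeed, disjoint nonempty sets cannot depend on different features. Equality is attainable because $d\ge q$. There are finitely many languages, so for small $\zeta$ every optimal language attains equality at every position. ∎
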